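# A division law for degrees of freedom in the comparison of many Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structural similarities and differences among $K$ Gaussian graphical models on $p$ nodes, each observed only $n$ times. The covariance eigenvalues lie in a known interval $[1,\kappa]$, and the union of the graphs has degree at most $d$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a fixed set of nodes whose conditional covariance varies on a scale $\varepsilon\to0$, we find the limiting minimax risk of every continuous functional of its distribution across conditions. Suppose that $dq^n/n^2\to\infty$, that $n\log(1/q)/\log(1/\varepsilon)$ tends to a noninteger $\nu$, and that $K/\log p$ exceeds a quasi-polynomial in $d$. However large $K$ is, the data are then worth exactly $\lfloor\nu\rfloor$ observations per condition with no other nodes to adjust for. The mean strength of an edge requires one such observation, and its dispersion requires two. Without localization, for $dq^n\ge Cn^2$ and large $K$, the joint distribution of the partial correlations among $r<n$ nodes has minimax Wasserstein risk $q^{n/r}$, up to powers of $n$. Exact equality of partial correlations can still be tested for every $n\ge3$, with finite sample false discovery rate control. For a fixed difference below about $q^{n/2}$, large $d$ and $p\ge d^2$, the required $\log(K/\log p)$ is $dq^n$, up to powers of $n$.

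*MSC subject classifications:* 62H12, 62H15, 62C20.

*Keywords and phrases:* differential substructure, false discovery rate, Gaussian graphical model, incidental parameters, minimax risk, partial correlation.

## 1. Introduction

A Gaussian graphical model (GGM) joins two variables when their partial correlation is nonzero. When data come from several conditions, one wants to know which edges persist and which change. Guo et al. (2011) and Danaher, Wang and Witten (2014) estimate such models jointly by penalized likelihood. Liu (2017) turned the comparison into two multiple testing problems and controlled the false discovery rate (FDR) in both. He also showed that pooling $K$ conditions lowers the detectable strength of a common edge by a factor $\sqrt K$. In that theory $K$ is fixed, and each condition has enough data for its own graph to be estimated. We study the opposite design, with many conditions and few replicates in each.

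Condition $k$ supplies $n$ independent observations from $N(\mu_k,\Sigma_k)$ on $\mathbb R^p$, with partial correlations $\rho_{ij,k}$. Liu measures the change in an edge by
$$D_{ij}=\Big\{\sum_{k<l}(\rho_{ij,k}-\rho_{ij,l})^2\Big\}^{1/2}.$$
Thus $D_{ij}/K$ is the standard deviation of its strength across conditions. The pairs of nodes split into the differential edges $\mathcal A_1=\{D_{ij}>0\}$, the common edges $\mathcal A_2=\{\rho_{ij,1}=\dots=\rho_{ij,K}\neq0\}$, and the pairs $\mathcal A_3$ that are never joined. We assume that the eigenvalues of each $\Sigma_k$ lie in $[1,\kappa]$ and that the union graph has degree at most $d$. Throughout,
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The closest results for growing $K$ restrict either the sample sizes or the heterogeneity. Ren et al. (2019) test whether an edge is absent from all the graphs. The less demanding of their two tests needs $n\gg d^2(K+\log p)^2/K$. Zhang, Zheng and Honorio (2021) recover the union graph with small $n$. They assume incoherence, and that the pooled covariance is close to the inverse of a common precision matrix.

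With arbitrary heterogeneity, we face the incidental parameter problem of Neyman and Scott (1948). Fisher (1924) showed that adjusting a correlation for $d$ variables *subtracts* $d$ degrees of freedom, which leaves none when $n\le d$. We show that with many conditions the degrees of freedom are instead *divided*.

- **The division law (Theorem 3.1).** Let the conditional covariance of $r$ fixed nodes vary on a scale $\varepsilon\to0$, and let $n\log(1/q)/\log(1/\varepsilon)$ tend to a noninteger $\nu$. Let $K$ be sufficiently large. If $dq^n/n^2\to\infty$, every continuous functional of the distribution across conditions has the limiting risk given by $\lfloor\nu\rfloor$ directly observed residuals per condition. If $n^{r-1}dq^n\to0$, every such functional is consistently estimable.
- **A global rate (Theorem 3.2).** If $dq^n\ge Cn^2$ and $K$ is large, the joint distribution of the partial correlations among $r<n$ nodes has minimax Wasserstein risk $q^{n/r}$, up to powers of $n$. More conditions do not lower this floor.
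- **The differential substructure (Theorems 3.3 and 3.4).** For every $n\ge3$, enough conditions allow all edges with $D_{ij}/K\ge\varepsilon$ to be found with no false discovery. If $\varepsilon\ge Cn^2q^{n/2}$, then $(nd)^{Cn}\log p$ conditions suffice. If $\varepsilon\le cn^{-4}q^{n/2}$, $dq^n\ge Cn^2$ and $p\ge d^2$, then $\exp(cdq^n/n)\log p$ are necessary. For fixed $\varepsilon$, this exponent is attained up to a power of $n$.

Several of our tools have precedents. For a single regression, Kong and Valiant (2018) estimate the residual variance by polynomial approximation of the inverse covariance, and Verzelen and Gassiat (2018) obtain lower bounds by matching spectral moments. The duality between approximation and moment matching is used by Lepski, Nemirovski and Spokoiny (1999). Imaginary multiples of Gaussian noise appear in Stefanski (1989). Wijsman (1958) applies differential operators to compactly supported functions to make a Laplace transform vanish on a variety. Our choice of conditioning set follows the neighborhood tests of Bresler, Mossel and Sly (2013).

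Two constructions drive the results. The first converts $\ell$ observations into one "virtual residual" whose covariance is correct to order $\ell q^\ell$. The second carries nonidentifiability from an $r$-dimensional model to priors on $d+1$ variables whose data have exactly the same law.

Section 2 defines the statistics, Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|f\|_v=(\mathsf E|f|^v)^{1/v}$ for a random variable $f$. Constants $c,C>0$ depend only on $\kappa$ and $r$, unless a subscript names another quantity.

## 2. Methodology

Fix a set of $r$ nodes, called the *module*. Let $\Gamma_k$ be its covariance given all other nodes in condition $k$. This matrix determines the partial correlations within the module.

Let $B$ be a set of at most $2rd$ other nodes. In one condition, orthonormal contrasts give $m=n-1$ independent centered observations. Write $(Y_a,Z_a)$, $1\le a\le m$, for their coordinates in the module and in $B$, and $\Sigma$ for their covariance. Define
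$$\varphi_0(z)=(1-qz)(1-z/q),\qquad \varphi_1(z)=\frac{4z}{\kappa-1},$$
$$G(z;Z)=\varphi_0(z)^{-|B|/2}\exp\Big\{-\frac{\varphi_1(z)\|Z\|^2}{2\varphi_0(z)}\Big\},$$
$$\Lambda(z)=\varphi_0(z)I+\varphi_1(z)\Sigma_{ZZ},\qquad \Gamma(z)=\Sigma_{YY}-\varphi_1(z)\Sigma_{YZ}\Lambda(z)^{-1}\Sigma_{ZY}.$$

For small real $z$, weighting by $G(z;Z)$ changes the law of $Y$ to $N(0,\Gamma(z))$. At $z=q$ we have $\Gamma(q)=\mathsf{Cov}(Y\mid Z)$. This equals $\Gamma_k$ whenever $B$ contains the set $B^*$ of outside neighbors of the module in the union graph. Both statistics below extrapolate from $z$ near $0$ to $z=q$.

### 2.1. Virtual residuals

Let $1\le s\le m$ and $\ell=\lfloor m/s\rfloor$. Form $s$ disjoint groups of $\ell$ observations, labeled $(Y_{la},Z_{la})$. Put
$$z_a=ze^{2\pi\mathrm ia/\ell},\qquad c_a(z)=\frac1\ell\sum_{v=0}^{\ell-1}(q/z_a)^v,\qquad \tilde Y_l(z)=\sum_{a=1}^\ell c_a(z)^{1/2}Y_{la},$$
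with any measurable choice of square roots. For $u\in\mathbb R^{s\times r}$ with rows $u_l$ and an integer $j\ge0$, let $F_{u,j}$ be the real part of the average of
$$\frac1{(2j-1)!!}\Big\{\sum_{l=1}^su_l\tilde Y_l(z)\Big\}^{2j}\prod_{l,a}G(z_a;Z_{la})\tag{2.1}$$
over the circle $|z|=c/(md)$.

### 2.2. A conditioning weight

Let $m\ge r$, and factor
$$P(y)=\sum_{v=r}^m\binom mv(1-y)^vy^{m-v}=\prod_{a=1}^m(1-w_ay),\qquad w_1=\dots=w_r=1.$$
Let $\mathcal K_J$ be the Taylor polynomial of degree $J$ at the origin of $z\mapsto\prod_aG(w_az;Z_a)$, evaluated at $z=q$. It is real, because the nonreal $w_a$ occur in conjugate pairs. Multiplication by $\mathcal K_J$ imitates conditioning on $Z_1=\dots=Z_r=0$. The other $m-r$ observations largely cancel the normalizing factor, which differs between conditions.

### 2.3. Pooling and selection of the conditioning set

Suppose that a statistic $f$ satisfies $\|f\|_2\le v$ in every condition. Its *pooled estimate* with tolerance $\zeta$ is the average over conditions of $f$ clipped to $[-v^2/\zeta,v^2/\zeta]$.

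Given estimates $\hat\theta_B$ in a metric space, we report $\hat\theta_{\hat B}$, where
$$\hat B\in\arg\min_{|B|\le rd}\ \max_{B'\supseteq B,\ |B'|\le2rd}\operatorname{dist}(\hat\theta_B,\hat\theta_{B'}).\tag{2.2}$$

### 2.4. Structural difference and similarity estimation

Take the module $\{i,j\}$. Let $\phi$ be the angle between the plane vectors $(Y_{1i},Y_{2i})$ and $(Y_{1j},Y_{2j})$. Put
$$g_0=1,\qquad g_1=\operatorname{sign}(\cos\phi),\qquad g_2=\cos2\phi,\qquad h(\rho)=\sum_{v\ge1}\frac{\rho^{2v}}{v(v+1)}.$$
For Gaussian observations with correlation $\rho$, the means of $g_1$ and $g_2$ are $\rho$ and $h(\rho)$; see Lemma 5.3. Since $h''\ge1$, variation in $\rho$ produces a gap in Jensen's inequality.

We use one of two tunings, with $m_0$ and $C_1$ from Proposition 3.2.

- (I) Take $L=0$ and $J=m-2$.
- (II) If $m<m_0$, keep two contrasts and reset $m=2$. Take $L=C_1dmq^m$ and $J=\lceil Cm\{L+\log(m/\varepsilon)\}\rceil$.

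**Algorithm.**

1. For each pair and each $B$, compute the pooled estimates $\hat M_v$ of $g_v\mathcal K_J$, $v=0,1,2$, with tolerance $\zeta=ce^{-3L}\varepsilon^2$.
2. Let $\hat\rho$ be the projection of $\hat M_1/\hat M_0$ onto $[-\rho^*,\rho^*]$, where $\rho^*=(\kappa-1)/(\kappa+1)$. Put $T_2=\hat M_2/\hat M_0$ and $T_1=T_2-h(\hat\rho)$. Set both to zero if $\hat M_0\le0$.
3. With $t=e^{-2L}\varepsilon^2/4$, apply (2.2) separately to the indicators of $T_1\ge t$ and $T_2\ge t$.
4. Let $\hat{\mathcal A}_1$ contain the pairs whose first indicator is one. Let $\hat{\mathcal A}_2$ contain the remaining pairs whose second indicator is one.

## 3. Theoretical results

Let $\mathcal G$ be the class of models satisfying the following condition.

**(C1).** The $K$ samples are independent, their means are arbitrary, and $I\preceq\Sigma_k\preceq\kappa I$ for all $k$. The union graph has degree at most $d$. Both $\kappa>1$ and $d$ are known, and $2\le d<p$.

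The first two propositions concern one condition and one set $B$.

**Proposition 3.1.** *Under (C1), there is a matrix $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma(q)\|\le C\ell q^\ell$ such that, for all $u$ and $j$,*
$$\mathsf EF_{u,j}=\{\operatorname{tr}(u'u\tilde\Gamma)\}^j,\qquad \|F_{u,j}\|_2\le C_{u,j}(Cmd)^{2\ell j}.$$

The number of observations used does not grow with the order $j$ of the moment.

**Proposition 3.2.** *Assume (C1) and $m\ge\max(r,2)$. Let $g(Y_1,\dots,Y_r)$ be bounded or polynomial. For small real $z$, let $\psi(z)$ be its mean under independent $N(0,\Gamma(z))$ vectors. Suppose that $\psi$ extends analytically to $|z|<1$.*

*(i) If $J=m-r$, then $\|\mathcal K_J\|_4\le(Cmd)^m$ and*
$$|\mathsf Eg\mathcal K_J-\psi(q)|\le Cq^m\max_{|z|=q^{1/m}}|\psi(z)|.$$

*(ii) There are constants $m_0$ and $C_1$ with the following property. Let $m=r$ or $m\ge m_0$, and put $L=C_1dm^{r-1}q^m$. There is a number $W\in[e^{-L},e^L]$, not depending on $g$, such that for every $J\ge1$ we have $\|\mathcal K_J\|_4\le e^{CL+CmJ}$ and*
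$$|\mathsf Eg\mathcal K_J-W\psi(q)|\le Cme^Lq^{J/m}\max_{|z|\le\sqrt q}|\psi(z)|.$$

### 3.1. The division law

Let $\mathbb B$ be the set of symmetric $r\times r$ matrices of norm at most one. Let $\mathcal P$ be the space of laws on $\mathbb B$, with the weak topology. Draw $H\sim\pi$, and then draw $s$ independent vectors from $N(0,2I+H)$. Write $\pi\sim_s\pi'$ if these vectors have the same joint law under $\pi$ and $\pi'$. For a continuous functional $T$ on $\mathcal P$, define
$$R_s(T)=\tfrac12\sup\{T(\pi)-T(\pi'):\pi\sim_s\pi'\}.$$
This is the worst case error that remains when the joint law of $s$ residuals is known exactly.

Put
$$\hat\pi(U)=\int e^{-\operatorname{tr}(HU)/2}\,d\pi,\qquad \pi[u,j]=\int\{\operatorname{tr}(u'uH)\}^j\,d\pi.$$
By characteristic functions, $\pi\sim_s\pi'$ holds exactly when $\pi[u,j]=\pi'[u,j]$ for all $u\in\mathbb R^{s\times r}$ and all $j$. By analytic continuation in $u$, this is equivalent to
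$$\hat\pi(U)=\hat\pi'(U)\quad\text{for all complex symmetric }U\text{ of rank at most }s.\tag{3.1}$$
In particular, $R_s(T)=0$ for $s\ge r$.

Fix a matrix $\Gamma_0$ with eigenvalues in $(1,\kappa)$. Let $\mathcal G_\varepsilon\subset\mathcal G$ consist of the models with $\Gamma_k=\Gamma_0+\varepsilon H_k$ and $H_k\in\mathbb B$ for all $k$. Let $\pi_K$ be the empirical law of $H_1,\dots,H_K$, and put
$$\mathcal R(T)=\inf_{\hat T}\sup_{\mathcal G_\varepsilon}\mathsf E|\hat T-T(\pi_K)|.$$

**Theorem 3.1.** *Fix $\kappa$, $r$, $\Gamma_0$ and a continuous functional $T$. Let $n\to\infty$, with*
$$\frac{n\log(1/q)}{\log(1/\varepsilon)}\to\nu\in(0,\infty),\qquad \frac{\log(K/\log p)}{n^3+n\log d}\to\infty.$$

*(i) If $dq^n/n^2\to\infty$ and $\nu$ is not an integer, then $\mathcal R(T)\to R_{\lfloor\nu\rfloor}(T)$.*

*(ii) If $n^{r-1}dq^n\to0$, then $\mathcal R(T)\to0$.*

There is no upper restriction on $K$. In case (i) we have $n=O(\log d)$, so a quasi-polynomial value of $K/\log p$ already attains the limit.

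To apply the theorem to edges, take $\Gamma_0=\sqrt\kappa I$. Then
$$\rho_{ij,k}=\kappa^{-1/2}\varepsilon(H_k)_{ij}+O(\varepsilon^2).\tag{3.2}$$
Liu's similarity and difference statistics therefore target the mean and the standard deviation of $H_{ij}$. For a set $F$ of pairs in the module, let $s(F)$ be the largest number of nodes that can be covered by node-disjoint edges and cycles of $F$.

**Proposition 3.3.** *Let $r\ge2$.*

*(i) For the mean of $H_{12}$, $R_s=0$ if and only if $s\ge1$.*

*(ii) For the standard deviation of $H_{12}$, $R_s=0$ if and only if $s\ge2$.*

*(iii) $R_s(T)=0$ for every continuous functional $T$ of the joint law of $(H_{ij})_{\{i,j\}\in F}$ if and only if $s\ge s(F)$.*

In the regime of Theorem 3.1(i), measuring a difference thus takes twice as many replicates as measuring a mean strength. The joint law of the edges of a star also takes twice as many. That of a triangle takes three times as many, and that of two disjoint edges four times.

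The next result needs no base point. Let $\Phi_K$ be the empirical law over $k$ of the vector of partial correlations within the module. Let $\mathcal W$ denote the Wasserstein distance of order one.

**Theorem 3.2.** *Let $2\le r<n$, $dq^n\ge Cn^2$ and $K\ge d^{C_n}\log p$. Then*
$$cn^{-4}q^{n/r}\le\inf_{\hat\Phi}\sup_{\mathcal G}\mathsf E\,\mathcal W(\hat\Phi,\Phi_K)\le Cnq^{n/r}.$$

### 3.2. FDR control and power

Let $\mathcal A_1(\varepsilon)=\{D_{ij}/K\ge\varepsilon\}$. Let $\mathcal A_2(\varepsilon)$ be the set of common edges with absolute strength at least $\varepsilon$.

**Theorem 3.3.** *Assume (C1), $n\ge3$, $0<\varepsilon\le1/2$ and $0<\alpha<1$. Suppose that one of the following holds.*

*(i) Tuning (I) is used, $\varepsilon\ge Cn^2q^{n/2}$, and $K\ge(nd)^{Cn}\log(p/\alpha)$.*

*(ii) Tuning (II) is used, and $K\ge\exp[Cn^3\{dq^n+\log(1/\varepsilon)\}]\log(p/\alpha)$.*

*Then, with probability at least $1-\alpha$,*
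$$\mathcal A_1(\varepsilon)\subseteq\hat{\mathcal A}_1\subseteq\mathcal A_1,\qquad \mathcal A_2(\varepsilon)\subseteq\hat{\mathcal A}_2\subseteq\mathcal A_3^c.$$
*In particular, the two false discovery rates of Liu (2017) are at most $\alpha$.*

**Theorem 3.4.** *Let $n\ge3$, $dq^n\ge Cn^2$, $p\ge d^2$ and $0<\varepsilon\le cn^{-4}q^{n/2}$. If $2\le K\le\exp(cdq^n/n)\log p$, then every estimator $\hat{\mathcal A}$ satisfies*
$$\inf_{\mathcal G}\mathsf P\{\mathcal A_1(\varepsilon)\subseteq\hat{\mathcal A}\subseteq\mathcal A_1\}\le\tfrac12.$$

For example, let $\varepsilon=d^{-a}$, $n\sim\lambda\log d/\log(1/q)$ and $p\ge d^2$, with $a,\lambda>0$ fixed. If $\lambda<\min(1,2a)$, the number of conditions needed is $\exp(d^{1-\lambda+o(1)})\log p$. If $\lambda>\min(1,2a)$, a quasi-polynomial in $d$ times $\log p$ is enough.

### 3.3. Indistinguishable priors

All the lower bounds follow from one construction. Put
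$$\theta=\kappa^{1/(8m)},\qquad M=C_2q^{-m},\qquad \tau=c_2m^{-3}.$$
Here $C_2\ge1$ is a large constant. The constant $c_2$ is small enough that $2m\tau\le(\theta-1)^2$ and $2\tau\le\kappa^{1/2}-\kappa^{1/8}$ for all $m\ge2$.

Let $\mathcal O$ be the set of tuples $S=(S_0,\dots,S_m)$ of symmetric $r\times r$ matrices with
$$\theta^2I\preceq S_0\preceq\kappa\theta^{-2}I,\qquad 0\preceq S_a\preceq2\tau I\quad(a\ge1).$$
For a symmetric matrix variable $H$, let $\partial_H$ be the symmetric matrix of operators $(1+1_{\{i=j\}})\,\partial/\partial H_{ij}$. Then
$$\partial_He^{-\operatorname{tr}(HU)/2}=-Ue^{-\operatorname{tr}(HU)/2}.$$
Let $\mathcal Q_s$ be the set of minors of order $s$, regarded as polynomials. For finite signed measures $\chi_Q$ on $\mathcal O$, define the distributions
$$\mathcal D_a\chi=\sum_{Q\in\mathcal Q_s}Q(\partial_{S_a})\chi_Q.$$

**Proposition 3.4.** *Let $m\ge2$, $1\le s\le\min(m,r)$ and $dq^n\ge Cn^2$. Suppose that the $\mathcal D_a\chi$ are measures satisfying*
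$$\mathcal D_0\chi=\pi^+-\pi^-,\qquad 4M|\mathcal D_a\chi|\le\pi^*\le\pi^+\quad(1\le a\le m),$$
*where $\pi^\pm$ are probability measures on $\mathcal O$. Then there are two priors $\Pi_v=(1-\delta)\Pi_v^\circ+\delta\Pi_v'$, $v=0,1$, on Gaussian laws in $\mathbb R^{d+1}$ with covariance eigenvalues in $[1,\kappa]$, such that:*

*(a) a sample of size $n$ has the same marginal law under $\Pi_0$ and $\Pi_1$;*

*(b) $\delta\le\exp(-cdq^n/n)$;*

*(c) the covariance of the first $r$ variables given the others is the component $S_0$ of a random tuple $S$. Under $\Pi_0^\circ$, $S$ has law $\pi^-$. Under $\Pi_1^\circ$, it has a law $\tilde\pi$ with $|\tilde\pi-\pi^+|\le\pi^*$. Under each $\Pi_v'$, its law is absolutely continuous with respect to $\pi^++\pi^-$.*

## 4. Discussion

Conditions and replicates are not interchangeable. In the regime $dq^n\ge Cn^2$, further conditions cannot resolve a module of $r$ nodes below about $q^{n/r}$. Further replicates improve that limit geometrically.

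Testing exact equality remains possible below the limit, although the size of a difference cannot be estimated there. The reason is that equality of the $\rho_{ij,k}$ survives any positive reweighting of the conditions. The weights in Proposition 3.2 may differ by a factor $e^{2L}$, which leads to the exponential cost in Theorem 3.3(ii).

Our procedures are designed to attain the statistical limits, and we make no claim about their practical performance. They use $\kappa$ and $d$, and the search (2.2) takes time $p^{O(d)}$. We have not determined the limit at integer $\nu$, the transition between the two cases of Theorem 3.1, or the exact powers of $n$.

## 5. Proof

### 5.1. Proof of Theorem 3.1

*Upper bounds.* Let $s=\lfloor\nu\rfloor$ in case (i) and $s=r$ in case (ii). If $s=0$, the midpoint of the range of $T$ has error at most $R_0(T)$.

Let $s\ge1$ and $\eta>0$. By compactness of $\mathcal P^2$, there are finitely many pairs $(u,j)$, with $u\in\mathbb R^{s\times r}$, and a $\zeta>0$ such that
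$$\max_{(u,j)}|\pi[u,j]-\pi'[u,j]|\le18\zeta\quad\Longrightarrow\quad|T(\pi)-T(\pi')|\le2R_s(T)+2\eta.\tag{5.1}$$

For each such pair and each $B$, we construct a statistic $f$ with $\|f\|_2\le\exp\{O(n^3+n\log d)\}$. Its mean in condition $k$ will be $\{\operatorname{tr}(u'uH_k)\}^j+o(1)$, uniformly over $\mathcal G_\varepsilon$, $k$ and $B\supseteq B^*$. Start by expanding
$$\varepsilon^{-j}\{y-\operatorname{tr}(u'u\Gamma_0)\}^j$$
in powers of $y$. Note that $\log(1/\varepsilon)=O(n)$.

In case (i), replace $y^v$ by $F_{u,v}$. Since $s<\nu$, we have $\ell q^\ell/\varepsilon\to0$. Proposition 3.1 gives both properties.

In case (ii), replace $y^v$ by $(\sum_{a\le r}u_aY_a)^{2v}/(2v-1)!!$. This gives a polynomial $g$ with
$$\psi(z)=\varepsilon^{-j}[\operatorname{tr}\{u'u(\Gamma(z)-\Gamma_0)\}]^j.$$
Both $\|g\|_4$ and $\max_{|z|\le\sqrt q}|\psi(z)|$ are $O(\varepsilon^{-j})$; the latter follows from (5.3) below. Take $f=g\mathcal K_J$, with $J$ a large multiple of $m^2$. Since $L\to0$, Proposition 3.2(ii) gives both properties.

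By Lemmas 5.1 and 5.2, we can now estimate all the chosen moments $\pi_K[u,j]$ within $9\zeta$, with probability tending to one. Report the midpoint of the range of $T$ over the laws whose moments are within $9\zeta$ of these estimates. If there is no such law, report any value of $T$. By (5.1) and the boundedness of $T$, the risk is at most $R_s(T)+\eta+o(1)$.

*A scaling step.* Let $1\le e\le\min(m,r)$ be an integer. Let $\pi_0,\pi_1\in\mathcal P$ satisfy
$$\pi_1-\pi_0=\sum_{Q\in\mathcal Q_e}Q(\partial_H)\chi_Q^0,$$
where the $\chi_Q^0$ are smooth and supported in $\mathbb B$. Suppose that all matrices in $\Gamma_0+\varepsilon\mathbb B$ have eigenvalues in $[\theta^2,\kappa\theta^{-2}]$.

Fix a smooth probability density $f_0$ supported in $\mathbb B$. Let $\chi_Q$ be the image of the measure with density $\varepsilon^e\chi_Q^0(H)\prod_{a=1}^mf_0(X_a)$ under
$$S_0=\Gamma_0+\varepsilon H,\qquad S_a=\tau(I+X_a).$$
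Then $\mathcal D_0\chi=\bar\pi_1-\bar\pi_0$, where $\bar\pi_v$ is the image of $\pi_v\otimes f_0^{\otimes m}$. The measure $\pi^\dagger=4M\sum_{a\ge1}|\mathcal D_a\chi|$ has mass $\gamma\le C_{\chi^0}mM(\varepsilon/\tau)^e$.

Apply Proposition 3.4 to $\chi/(1+\gamma)$, with
$$\pi^+=\frac{\bar\pi_1+\pi^\dagger}{1+\gamma},\qquad \pi^-=\frac{\bar\pi_0+\pi^\dagger}{1+\gamma},\qquad \pi^*=\frac{\pi^\dagger}{1+\gamma}.$$
The two resulting priors give the same data law. Under $\Pi_v$ we have $H\in\mathbb B$, and
$$\mathrm{TV}(\text{law of }H,\pi_v)\le\delta+2\gamma\le e^{-cdq^n/n}+C_{\chi^0}n^{3e+1}q^{-n}\varepsilon^e.\tag{5.2}$$
Draw the $K$ conditions independently from $\Pi_v$, and add $p-d-1$ independent standard normal coordinates. The resulting model belongs to $\mathcal G_\varepsilon$, and the law of the data does not depend on $v$.

*Lower bound in case (i).* We may assume $s=\lfloor\nu\rfloor<r$. Choose $\pi_1\sim_s\pi_0$ with $T(\pi_1)-T(\pi_0)>2R_s(T)-\eta$. A common small dilation toward the origin preserves both properties, and so does convolution with a narrow smooth density.

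After the dilation, (3.1) and Lemma 5.4 express $\pi_1-\pi_0$ through minors of order $e=s+1$. After the convolution, the $\chi_Q^0$ are smooth and supported in $\mathbb B$. The scaling step applies for large $n$, because $\theta\to1$ and $\varepsilon\to0$.

Since $e>\nu$, the bound (5.2) tends to zero. As $K\to\infty$, we get $T(\pi_K)\to T(\pi_v)$ in probability under $\Pi_v$. The data laws coincide, so the triangle inequality gives $\liminf\mathcal R(T)\ge R_s(T)-\eta/2$. Let $\eta\to0$. ∎

### 5.2. Proof of Theorem 3.2

Use Proposition 3.1 with $s=r$, so that $q^\ell\le Cq^{n/r}$. The matrices $\tilde\Gamma$ lie in a fixed compact set. By compactness, agreement of finitely many moments, within some tolerance, forces two laws on this set to be within Wasserstein distance $q^\ell$. The moments and the tolerance depend only on $n$, $r$ and $\kappa$.

For each $B$, choose a law that fits the pooled estimates of these moments. Apply Lemma 5.1 with $\alpha=q^n$. With probability at least $1-q^n$, for every $B\supseteq B^*$ the chosen law is within $C\ell q^\ell$ of the empirical law of the $\Gamma_k$. Lemma 5.2 gives the same bound after selection. On $\{I\preceq\Gamma\preceq\kappa I\}$, the partial correlations are Lipschitz functions of $\Gamma$. Pushing the estimate through a bounded Lipschitz extension proves the upper bound.

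For the lower bound, take a smooth nonnegative $\chi^0\ne0$ supported in $\mathbb B$. Normalize it so that the positive and negative parts $\pi_1,\pi_0$ of $\det(\partial_H)\chi^0$ are probability laws. The transform of $\pi_1-\pi_0$ is $\det(U)\hat\chi^0(U)$. Since $r\ge2$, it does not vanish identically on matrices with zero diagonal. The off-diagonal marginals of $\pi_0$ and $\pi_1$ are therefore at some Wasserstein distance $w>0$.

Apply the scaling step with $e=r$, $\Gamma_0=\sqrt\kappa I$ and $\varepsilon=cn^{-4}q^{n/r}$. For suitable constants, (5.2) is as small as we wish and $K$ exceeds any fixed number. By (3.2), the expected distance from $\Phi_K$ to the off-diagonal marginal of $\pi_v$, scaled by $\varepsilon/\sqrt\kappa$, is then at most $w\varepsilon/(4\sqrt\kappa)$. The two scaled marginals are $w\varepsilon/\sqrt\kappa$ apart and the data laws coincide. Every estimator thus has maximum risk at least $w\varepsilon/(4\sqrt\kappa)$. ∎

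### 5.3. Proof of Theorem 3.3

Put $(\psi_0,\psi_1,\psi_2)(\rho)=(1,\rho,h(\rho))$. Fix a pair and a set $B\supseteq B^*$. Proposition 3.2 and Lemma 5.3 give weights $W_k\in[e^{-L},e^L]$ with
$$|\mathsf E_kg_v\mathcal K_J-W_k\psi_v(\rho_{ij,k})|\le\zeta.$$
Under (I), $W_k=1$ and the error is at most $Cm^4q^m$. Under (II), it is at most $Cme^Lq^{J/m}$.

The ratio of the bound on $\|\mathcal K_J\|_2$ to $\zeta$ is at most $(nd)^{Cn}$ under (I). Under (II) it is at most $\exp[Cn^3\{dq^n+\log(1/\varepsilon)\}]$. Also, $\log d\le dq^n+Cn$. Lemma 5.1 therefore applies. With probability at least $1-\alpha$, for all pairs and all $B\supseteq B^*$,
$$\Big|\hat M_v-\frac1K\sum_kW_k\psi_v(\rho_{ij,k})\Big|\le3\zeta.$$

Let $\langle\cdot\rangle$ denote the average over $k$ with weights proportional to $W_k$. All partial correlations lie in $[-\rho^*,\rho^*]$, where $h$ is Lipschitz. Hence $T_1$ and $T_2$ are within $Ce^L\zeta<t$ of
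$$\langle h(\rho)\rangle-h(\langle\rho\rangle)\qquad\text{and}\qquad\langle h(\rho)\rangle.$$

The first quantity is zero outside $\mathcal A_1$. Since $h''\ge1$, it is at least half the weighted variance. Each normalized weight is at least $e^{-2L}/K$, so this quantity is at least $2t$ on $\mathcal A_1(\varepsilon)$. The second quantity is zero on $\mathcal A_3$ and at least $\varepsilon^2/2\ge2t$ on $\mathcal A_2(\varepsilon)$.

In each of these cases, the corresponding indicator is correct for every $B\supseteq B^*$. Lemma 5.2, with error zero, completes the proof. ∎

### 5.4. Proof of Theorem 3.4

Take $r=s=2$ in Proposition 3.4. Let $t$ be the off-diagonal entry of $S_0$. Write the other $3m+2$ free entries of $(S_0-\sqrt\kappa I,S_1-\tau I,\dots,S_m-\tau I)$ as $\tau\xi/2$. Put
$$\Delta=c\tau M^{-1/2},\qquad f=\{\Delta(1-\|\xi\|^2)-|t|\}_+^2,\qquad \mathcal U=\{f>0\}\subset\mathcal O.$$
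Then
$$\partial_t^2f=2\cdot1_{\mathcal U}-4\Delta(1-\|\xi\|^2)_+\,\delta_{\{t=0\}}.$$
Every second derivative of $f$ in $\xi$ is a function bounded by $12\Delta^21_{\mathcal U}$.

Here $-\det(\partial_{S_a})=\partial_{12}^2-4\partial_{11}\partial_{22}$ in the entries of $S_a$. For small $c$, the positive part of $-\mathcal D_0f$ has a density between $1$ and $3$ on $\mathcal U$, and its negative part lies on $\{t=0\}$. Moreover $4M|\mathcal D_af|\le\frac12 1_{\mathcal U}$ for $a\ge1$. Proposition 3.4 applies to a multiple of $-f$, with $\pi^*=\pi^+/2$.

Under $\Pi_0^\circ$ we have $\rho_{12}=0$. Under $\Pi_1^\circ$, the law $\tilde\pi$ is at least one sixth of the uniform law on $\mathcal U$. Under that uniform law, $t$ is symmetric with density at most $(3m+4)/(4\Delta)$. Therefore each of the two events
$$\pm\rho_{12}\ge\frac{\Delta}{\kappa(3m+4)}$$
has probability at least $1/24$ under $\Pi_1^\circ$.

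If each event occurs in at least $K/48$ of $K$ independent draws, then $D_{12}/K\ge cn^{-4}q^{n/2}\ge\varepsilon$. This fails with probability at most $e^{-c_3K}$ for every $K\ge2$. For large $K$ use Hoeffding's inequality, and for bounded $K$ decrease $c_3$.

Let $\bar\delta$ be the bound in Proposition 3.4(b), which is small by assumption. The data laws $P_0,P_1$ under $\Pi_0^\circ,\Pi_1^\circ$ are within $2\bar\delta$ in total variation. The common mass of $P_0^K$ and of the part of $P_1^K$ arising from $D_{12}/K\ge\varepsilon$ is thus
$$\omega\ge(1-2\bar\delta)^K-e^{-c_3K}\ge ce^{-4\bar\delta K}.$$

Split the nodes into $p_1=\lfloor p/(d+1)\rfloor$ independent blocks, leaving any others isolated. For each block, toss a fair coin $v$ and draw its $K$ parameters from $\Pi_v^\circ$. The blocks are independent given the data. The Bayes error for the first pair of each block is at least $\omega/2$. Any estimator therefore succeeds with average probability at most $(1-\omega/2)^{p_1}$.

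If $K\le(\log p)/(16\bar\delta)$, then $p_1\omega\ge cp^{1/4}\ge2$, because $p\ge d^2$ is large. The success probability is then at most $e^{-1}$. ∎

### 5.5. Proofs of Propositions 3.1–3.3

Write the eigenvalues of $\Sigma_{ZZ}$ as $\{\kappa+1-(\kappa-1)\cos\phi_l\}/2$. Since $q+q^{-1}=2(\kappa+1)/(\kappa-1)$, the eigenvalues of $\Lambda(z)$ are
$$(1-ze^{\mathrm i\phi_l})(1-ze^{-\mathrm i\phi_l}).\tag{5.3}$$
Thus $\Gamma(z)=\sum_v\Gamma^{(v)}z^v$ on $|z|<1$, with $\|\Gamma^{(v)}\|\le C(v+1)$.

Completing the square for real arguments and continuing analytically gives, for $|z|\le c$ and $y\in\mathbb C^r$,
$$\mathsf E\,G(z;Z)e^{y'Y}=\det\Lambda(z)^{-1/2}\,e^{y'\Gamma(z)y/2}.\tag{5.4}$$
In the same range $|G(z;Z)|\le\exp\{C|z|(d+\|Z\|^2)\}$, so
$$\|G(z;Z)\|_4\le e^{Cd|z|}.\tag{5.5}$$

*Proposition 3.1.* Put $\tilde\Gamma=\sum_{v<\ell}\Gamma^{(v)}q^v$. Then $\|\tilde\Gamma-\Gamma(q)\|\le C\ell q^\ell$. Summing over the roots of unity gives
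$$\Gamma^\sharp(z):=\sum_ac_a(z)\Gamma(z_a)=\sum_{v<\ell}q^v\sum_{w\ge0}\Gamma^{(v+w\ell)}z^{w\ell}.$$
This function is analytic at the origin, where it equals $\tilde\Gamma$. By (5.4) and independence, the mean of (2.1) is
$$[\operatorname{tr}\{u'u\,\Gamma^\sharp(z)\}]^j\prod_a\det\Lambda(z_a)^{-s/2}.$$
Its average over the circle is its value at zero, which proves the formula for the mean.

On the circle, $|c_a(z)|\le(Cmd)^\ell$. By (5.5), the product of the $G$'s has bounded fourth moment. Hölder's inequality and Gaussian moment bounds give the norm estimate.

*Proposition 3.2.* For small real $z$, (5.3) and (5.4) give
$$\mathsf E\,g\prod_aG(w_az;Z_a)=W(z)\psi(z),\qquad W(z)=\prod_l\{P(ze^{\mathrm i\phi_l})P(ze^{-\mathrm i\phi_l})\}^{-1/2}.$$
Both sides are analytic near zero. Hence $\mathsf Eg\mathcal K_J$ is the Taylor polynomial of degree $J$ of $W\psi$, evaluated at $q$.

By the binomial theorem,
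$$|1-P(y)|\le Cm^{r-1}|y|^{m-r+1}\qquad(|y|\le1).\tag{5.6}$$
So $P$ has no zero in a fixed neighborhood of the origin, and $|w_a|\le C$. Cauchy's formula and (5.5) give
$$\|\mathcal K_J\|_4\le2y^{-J}e^{Cmdy}\qquad(0<y\le c).$$
The choices $y=c/(md)$ and $y=cq^m/m$ yield the two norm bounds.

For (i), (5.6) shows that $W(z)=1+O(z^{m-r+1})$. The Taylor polynomial is therefore that of $\psi$. Bound its remainder by Cauchy's estimate on $|z|=q^{1/m}$.

For (ii), we have $|\log W(z)|\le L$ on $|z|\le q^{1-1/m}$. This follows from (5.6) when $m\ge m_0$, and from $P(y)=(1-y)^r$ when $m=r$. Also $W(q)>0$. Cauchy's estimate on that circle, together with $1-q^{1/m}\ge c/m$, proves the claim with $W=W(q)$.

*Proposition 3.3.* We start with (iii). The rank of a symmetric matrix is the largest order of a nonzero principal minor. For a matrix of indeterminates supported on $F$, a principal minor is a sum over the covers of its nodes by disjoint edges and cycles. Distinct covers give distinct monomials, with nonzero coefficients. The largest rank of a symmetric matrix supported on $F$ is therefore $s(F)$.

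If $s\ge s(F)$, then (3.1) determines the joint law of the entries in $F$. If $s<s(F)$, choose a minor $Q$ of order $s(F)$ that is not identically zero on such matrices. Let $\chi^0$ be a smooth probability density supported in $\mathbb B$. The normalized positive and negative parts of $Q(\partial_H)\chi^0$ satisfy (3.1), but their marginals on $F$ differ. This proves (iii).

Part (i) follows by polarization of quadratic forms. In (ii), sufficiency follows from (iii). For necessity, let $\phi$ be uniform on the circle and compare
$$H=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}\qquad\text{with}\qquad H=(\cos\phi)I_2,$$
both padded with zeros. Each quadratic form has the same law in the two cases, so the laws are related by $\sim_1$. The standard deviations of $H_{12}$ are $2^{-1/2}$ and $0$. ∎

### 5.6. Proof of Proposition 3.4

*Step 1: interpolation weights.* Let $\sigma_0>\dots>\sigma_m$ be the extremal points of the Chebyshev polynomial of degree $m$ on $[\theta^2,\kappa\theta^{-2}]$. Put
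$$t_a=1/\sigma_a,\qquad \lambda_a=t_a-t_0\in[0,1],$$
$$\beta_a=\prod_{l\ne a}\frac{\sigma_l}{\sigma_l-\sigma_a}=\frac{t_a^m}{\prod_{l\ne a}(\lambda_a-\lambda_l)}.$$

The $\beta_a$ are the Lagrange weights for extrapolation to zero. They sum to one and alternate in sign. Hence $\sum|\beta_a|$ is the absolute value of the Chebyshev polynomial at zero. This is at most $q_1^{-m}$, where $q_1$ is defined like $q$ with $\kappa^{1-1/(2m)}$ in place of $\kappa$. Since $\log(q/q_1)\le C/m$, we have $\sum|\beta_a|\le M$.

By the divided difference formula, every polynomial $f$ of degree at most $m$ satisfies
$$\sum_a\beta_at_a^{-m}f(\lambda_a)=\text{the coefficient of }\lambda^m\text{ in }f.\tag{5.7}$$

*Step 2: the Gaussian models.* Let $b=d+1-r$ and $N=\lfloor b/(6m)\rfloor$. Our assumption makes $N-1\ge r$. For $x\in\{N-1,\dots,3N\}^m$, let $L_x$ be a diagonal $b\times b$ matrix with $2x_a$ entries equal to $\lambda_a$ for each $a\ge1$, and zeros elsewhere. Let the columns of $V_a$ be $r$ distinct coordinate vectors belonging to $\lambda_a$. For $S\in\mathcal O$, put $V=\sum_{a\ge1}V_aS_a^{1/2}$.

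Draw a Haar orthogonal matrix $O$. Let the $m$ rows of $Z$ be independent centered Gaussian vectors with precision $t_0I+OL_xO'$. Put $Y=ZOV+E$, where $E$ is independent noise with independent $N(0,S_0)$ rows. Call the law of $(Z,Y)$, averaged over $O$, $P_{x,S}$.

Given $O$, the conditional covariance of a row of $Y$ given $Z$ is $S_0$. The covariance of a row of $(Z,E)$ has eigenvalues in $[\theta^2,\kappa\theta^{-2}]$. Also $\|V\|^2=\|\sum_{a\ge1}S_a\|\le(\theta-1)^2$. The map $(Z,E)\mapsto(Z,Y)$ and its inverse therefore have norm at most $\theta$. So the full covariance has eigenvalues in $[1,\kappa]$.

*Step 3: a signed mixture that vanishes.* Put $\eta=1/(4M)$. Let $g$ be the probability function on $\{N,\dots,3N\}^m$ proportional to $\exp(-\eta\sum_a|x_a-2N|)$, extended by zero. With $e_0=0$ and unit vectors $e_1,\dots,e_m$, define
$$\gamma_a(x)=\beta_ag(x+e_a),\qquad \gamma(x)=\sum_{a=0}^m\gamma_a(x),$$
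$$\Xi(x,\cdot)=\gamma(x)\,\mathcal D_0\chi-\sum_{a=1}^m\gamma_a(x)\lambda_a^s\,\mathcal D_a\chi.$$
We claim that
$$\int P_{x,S}\,d\Xi=0.\tag{5.8}$$

Fix $u\in\mathbb R^{m\times r}$, and define the bounded continuous function
$$f_u(Z)=\int\prod_{a\ge1}\Big(\frac{t_a}{t_0}\Big)^{mx_a}\exp\Big\{-\frac{\operatorname{tr}(S_0u'u)}2-\frac{\operatorname{tr}(ZL_xZ')}2+\mathrm i\operatorname{tr}(u'ZV)\Big\}\,d\Xi.$$
Take the density of the mixture in (5.8) and Fourier transform it in $Y$. The result is a positive Gaussian factor times $\mathsf E_Of_u(ZO)$, which depends on $Z$ only through $ZZ'$.

As an auxiliary device, let the *columns* of $Z$ be independent $N(0,A)$ vectors, where $A$ is any positive definite $m\times m$ matrix. This law is invariant under $Z\mapsto ZO$, and $ZZ'$ is a complete statistic for $A$. It is therefore enough to prove that $\mathsf E_Af_u(Z)=0$ for every $A$.

Put
$$D(\lambda)=\det(I+\lambda A),\qquad U(\lambda)=u'A(I+\lambda A)^{-1}u.$$
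For a single column $X\sim N(0,A)$,
$$\mathsf Ee^{-\lambda\|X\|^2/2+\mathrm iy'X}=D(\lambda)^{-1/2}e^{-y'A(I+\lambda A)^{-1}y/2}.$$
With $U_0=u'u$ and $U_a=U(\lambda_a)$ for $a\ge1$, it follows that
$$\mathsf E_Af_u(Z)=\int\prod_{a\ge1}\Big\{\frac{(t_a/t_0)^m}{D(\lambda_a)}\Big\}^{x_a}\exp\Big\{-\frac12\sum_{a=0}^m\operatorname{tr}(S_aU_a)\Big\}\,d\Xi.$$

In the sum over $x$, shifting $g$ by $e_a$ produces the factor $(t_0/t_a)^mD(\lambda_a)$. In the integral over $S$, the operator $Q(\partial_{S_a})$ produces the factor $Q(U_a)$. The contribution of $\chi_Q$ is therefore a multiple of
$$\sum_{a=0}^m\beta_at_a^{-m}D(\lambda_a)\{Q(u'u)-\lambda_a^sQ(U(\lambda_a))\}.\tag{5.9}$$

Let $Q$ be the minor with rows $\mathcal I$ and columns $\mathcal J$. In a basis where $A$ is diagonal, with entries $\alpha_l$, the Cauchy–Binet formula gives
$$Q(U(\lambda))=\sum_{|\mathcal L|=s}\det u_{\mathcal L\mathcal I}\,\det u_{\mathcal L\mathcal J}\prod_{l\in\mathcal L}\frac{\alpha_l}{1+\lambda\alpha_l}.$$
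Thus $\lambda^sD(\lambda)Q(U(\lambda))$ is a polynomial of degree at most $m$, and its coefficient of $\lambda^m$ is $\det(A)Q(u'u)$. The same holds for $D(\lambda)Q(u'u)$. By (5.7), the sum (5.9) is zero. This proves (5.8).

*Step 4: positivity.* Call $x$ interior if it lies in $\{N,\dots,3N-1\}^m$. For such $x$,
$$\Big|\frac{g(x+e_a)}{g(x)}-1\Big|\le e^\eta-1\le\frac1{2M}.$$
Consequently $\gamma(x)\ge g(x)/2$ and $\sum_a|\gamma_a(x)|\le2Mg(x)$. Every $\mathcal D_a\chi$ has total mass zero. Hence
$$\Xi(x,\cdot)=\gamma(x)(\pi_x-\pi^-),$$
where $\pi_x$ is a probability measure with $|\pi_x-\pi^+|\le\pi^*$.

Our assumption gives $\eta N\ge cdq^n/n\ge C'm$, with $C'$ as large as we wish. The points with a coordinate equal to $N$ or $3N$ have total $g$-mass at most $4m\eta e^{-\eta N}$. Only these points contribute to $\gamma_a(x)$ at noninterior $x$. The noninterior part $\Xi'$ of $\Xi$ therefore has total variation at most $3me^{-\eta N}$, and its total mass is zero. The interior weights $\gamma(x)$ sum to at least $1/4$.

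Let $\Pi_1$ be proportional to the measure with interior part $\gamma(x)\pi_x$ and noninterior part $(\Xi')^+$. Define $\Pi_0$ in the same way from $\gamma(x)\pi^-$ and $(\Xi')^-$. The two normalizing constants agree, so (5.8) shows that $m$ centered observations have the same law under both. Let $\Pi_v^\circ$ and $\Pi_v'$ be the normalized interior and noninterior parts. Then $\delta\le6me^{-\eta N}$, and (b) and (c) follow.

Finally, given the covariance $\Sigma$, draw the mean from $N(0,(\kappa I-\Sigma)/n)$. The sample mean is then $N(0,\kappa I/n)$, independent of $\Sigma$ and of the $m$ contrasts. This proves (a). ∎

### 5.7. Technical lemmas

**Lemma 5.1.** *Suppose that each module and each $B$ has $N_0$ statistics $f$, all with $\|f\|_2\le v$ in every condition. If $K\ge C(v/\zeta)^4d\log(N_0p/\alpha)$, then with probability at least $1-\alpha$ every pooled estimate is within $2\zeta$ of $K^{-1}\sum_k\mathsf E_kf$.*

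*Proof.* Clipping at $v^2/\zeta$ changes each mean by at most $\zeta$. By Hoeffding's inequality, a further deviation of $\zeta$ has probability at most $2\exp\{-K\zeta^4/(2v^4)\}$. There are at most $N_0(p+1)^{r+2rd}$ statistics. ∎

**Lemma 5.2.** *If $\operatorname{dist}(\hat\theta_B,\theta^*)\le\zeta$ for every $B\supseteq B^*$ with $|B|\le2rd$, then $\operatorname{dist}(\hat\theta_{\hat B},\theta^*)\le3\zeta$.*

*Proof.* We have $|B^*|\le rd$, and the criterion in (2.2) is at most $2\zeta$ at $B^*$. Hence $\hat\theta_{\hat B}$ is within $2\zeta$ of $\hat\theta_{\hat B\cup B^*}$. ∎

**Lemma 5.3.** *For two independent centered bivariate Gaussian observations with correlation $\rho$, we have $\mathsf Eg_1=\rho$ and $\mathsf Eg_2=h(\rho)$. Under (C1), the corresponding functions $\psi$ in Proposition 3.2 extend analytically to $|z|<1$, with $|\psi(z)|\le C(1-|z|)^{-4}$.*

*Proof.* The first identity is a case of Olkin and Pratt (1958). After standardization, the inner product of the two plane vectors is a difference of independent exponentials with means proportional to $1+\rho$ and $1-\rho$. It is positive with probability $(1+\rho)/2$.

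For the second, regard the plane vectors as complex Gaussians $X_1,X_2$ with $\mathsf E|X_l|^2=1$. Then $g_2=\operatorname{Re}X_1^2\bar X_2^2/|X_1X_2|^2$. Using $|X|^{-2}=\int_0^\infty e^{-x|X|^2}dx$ and Wick's formula, we get
$$\mathsf Eg_2=\int_0^\infty\!\!\int_0^\infty\frac{2\rho^2\,dx\,dy}{\{(1+x)(1+y)-\rho^2xy\}^3}=\sum_{v\ge0}\frac{\rho^{2v+2}}{(v+1)(v+2)}.$$
Thus $h(\rho)=1+(\rho^{-2}-1)\log(1-\rho^2)$. This function is analytic where $\rho^2\notin[1,\infty)$, and is bounded there by $C(1+|\rho|)$.

Now fix $0<|z|<1$ and put $\lambda=-\varphi_0(z)/\varphi_1(z)$. Then
$$\Gamma(z)=\Sigma_{YY}-\Sigma_{YZ}(\Sigma_{ZZ}-\lambda I)^{-1}\Sigma_{ZY}.$$
The factorization (5.3) holds for every point of $[1,\kappa]$, so $\operatorname{dist}(\lambda,[1,\kappa])\ge c(1-|z|)^2$. We claim that for some complex $\omega$ of modulus one,
$$\operatorname{Re}\{\omega\,y^*\Gamma(z)y\}\ge c(1-|z|)^2\quad\text{for all unit }y\in\mathbb C^2.\tag{5.10}$$

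If $\operatorname{Re}\lambda>\kappa$, take $\omega=1$. Otherwise put $w=(y,-(\Sigma_{ZZ}-\lambda I)^{-1}\Sigma_{ZY}y)$. Then
$$y^*\Gamma(z)y=w^*\Sigma w-\lambda\|w_Z\|^2=\|w\|^2(\sigma-t\lambda)$$
for some $\sigma\in[1,\kappa]$ and $t\in[0,1]$. If $t\le1/(2\kappa)$, then $|\sigma-t\lambda|\ge1/2$. If $t>1/(2\kappa)$, then
$$|\sigma-t\lambda|\ge\frac{\operatorname{dist}(\lambda,[1,\infty))}{2\kappa}=\frac{\operatorname{dist}(\lambda,[1,\kappa])}{2\kappa}.$$
The numbers $\sigma-t\lambda$ form a convex set and $\|w\|\ge1$, which gives (5.10).

By (5.10), the diagonal entries of $\Gamma(z)$ do not vanish on the disc. So $\rho(z)=\Gamma_{12}(z)/\{\Gamma_{11}(z)\Gamma_{22}(z)\}^{1/2}$ is analytic there. Since $\|\Gamma(z)\|\le C(1-|z|)^{-2}$, we also have $|\rho(z)|\le C(1-|z|)^{-4}$.

Every convex combination of $\Gamma(z)$ and its diagonal satisfies (5.10), and is therefore nonsingular. This excludes $\rho(z)^2\in[1,\infty)$. The claims for $\rho(z)$ and $h(\rho(z))$ follow. ∎

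**Lemma 5.4.** *Let $0\le s<r$. Let $\mu$ be a signed measure with compact support in the interior of $\mathbb B$. Suppose that $\hat\mu$ vanishes on all complex symmetric matrices of rank at most $s$. Then $\mu=\sum_{Q\in\mathcal Q_{s+1}}Q(\partial_H)\chi_Q$ for real distributions $\chi_Q$ with compact support in the interior of $\mathbb B$.*

*Proof.* We use two published results. The first is the second main theorem for the orthogonal group (Weyl 1946). It states that the minors of order $s+1$ generate all polynomial relations among the inner products of $r$ vectors in dimension $s$. They therefore generate a prime ideal, whose zero set consists of the symmetric matrices of rank at most $s$.

The second is the Ehrenpreis–Palamodov division theorem (Ehrenpreis 1970; Hörmander 1990, Sections 7.6 and 7.7). Let polynomials $P_l$ generate a prime ideal, and let a distribution have compact support in an open convex set. If its Laplace transform vanishes at the common complex zeros of the $P_l$, then it equals $\sum_lP_l(\partial)\chi_l$, where the $\chi_l$ are distributions with compact support in that set. Apply this to $\mu$ and take real parts. ∎
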